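# The Sample Complexity of Feasible Rewards in Multi-agent Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent Inverse Reinforcement Learning (MAIRL) asks for the rewards under which observed play is an equilibrium. For two-player entropy-regularized Markov games with a generative model, Freihaut and Ramponi give the sample complexity $\tilde O(H^4SA_1A_2/(\varepsilon^2\Delta_{\min}^4))$, where $H$ is the effective horizon and $\Delta_{\min}$ is the smallest probability of an expert action. We determine the minimax complexity under their criterion. For any number of players, with $A_\Sigma=\sum_iA_i$, and for regularization strength $\lambda$ from zero up to an inverse logarithm, it is
$$\tilde\Theta\left(\frac{SH^2\,\big(A_\Sigma+H\min\{S,A_\Sigma\}\big)}{\varepsilon(\varepsilon+\lambda)}\right).$$
We also improve their bound for all larger $\lambda$. We then recover the feasible set itself in the sup-norm Hausdorff distance, again without the product of the action spaces. For a fixed number of players, both leading terms of this second bound are optimal.

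## 1 Introduction

Multi-agent Reinforcement Learning needs one reward function per agent, and these functions are often harder to write down than to demonstrate. Inverse Reinforcement Learning (IRL) therefore infers rewards from behavior. Since many rewards explain the same behavior, its statistical theory studies the *feasible set* of all of them (Metelli et al., 2021, 2023).

Freihaut and Ramponi (2025) brought this viewpoint to Markov games. They observe a quantal response equilibrium (QRE) and judge a recovered feasible set by the exploitability of its equilibrium under the true feasible rewards. For rewards bounded by one, their main theorem states that
$$\tilde O\left(\frac{\gamma^2H^4SA_1A_2}{\varepsilon^2\Delta_{\min}^4}\right),\qquad H=\frac1{1-\gamma},\tag{1}$$
samples suffice. They note that the bound grows exponentially with the number of players. Optimal rates have since been found for bimatrix games (Barbara et al., 2026), but to our knowledge not for Markov games. Appendix B discusses related work. Our first question is:

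<p align="center">(Q1) <i>How many samples does this optimality criterion require?</i></p>

For $\gamma\ge1/2$, Theorem 3.3 improves (1) in four ways:

- The dependence on $\Delta_{\min}$ disappears, together with the assumption behind it.
- The product of the action spaces becomes a sum, for any number of players.
- $H^4$ becomes $H^3$.
- For fixed $\lambda>0$, the rate $\varepsilon^{-2}$ becomes $\varepsilon^{-1}$.

Theorem 3.4 gives a matching lower bound under moderate regularization, including mixed Nash experts ($\lambda=0$).

The analysis also shows that the criterion can be met without learning the dynamics. It therefore does not certify that the recovered rewards are close to the true ones, which leads to a second question:

<p align="center">(Q2) <i>Can the rewards themselves be recovered without exponential cost in the number of players?</i></p>

They can, if some feasible reward lies well inside the prescribed range. The cost is linear in $A_\Sigma$ and $1/\Delta_{\min}$, and necessarily quadratic in $S$. This guarantee covers all equilibria of a recovered reward, in every environment.

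## 2 Preliminaries

**Mathematical background.** For distributions on a finite set, $\mathrm{KL}$ is the relative entropy and $h^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. Both satisfy the data processing inequality, and $h$ is a metric. We use $h^2\le\mathrm{KL}$, $h^2\le\|p-p'\|_1\le2h$ and $\|p-p'\|_1\le\sqrt{2\,\mathrm{KL}}$. The uniform distribution is $u$, and $\mathcal H_\infty$ is the Hausdorff distance in the sup norm. A tilde hides logarithms of the displayed parameters and of $1/\delta$.

**Markov games.** There are $S$ states and $n\ge2$ players, and player $i$ has $A_i\ge2$ actions. We write $A_\Sigma$, $A_\Pi$ and $A_{\max}$ for the sum, product and maximum of the $A_i$. The kernel is $P(\cdot\mid s,\mathbf a)$ and the discount factor is $\gamma\in[0,1)$. Policies are stationary, and a profile $\pi$ plays the product distribution $\pi_s$ at state $s$.

**Reward function.** Rewards $R=(R^1,\dots,R^n)$ take values in $[-1,1]$. For a general bound $R_{\max}$, divide $\lambda$ and all accuracies by $R_{\max}$. Given the policies $\nu$ of a player's opponents, $R^\nu(s,a)$ and $P^\nu(\cdot\mid s,a)$ denote that player's reward and the kernel, averaged over $\nu_s$.

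**Entropy regularization and equilibria.** A player using $\sigma$ pays $\Omega_\sigma(s)=\lambda\mathrm{KL}(\sigma_s\|u)$ per step, where $\lambda\ge0$. This is the usual entropy bonus up to a constant, which changes neither equilibria nor gaps. The optimal value $V$ against $\nu$ is the unique solution of
$$V(s)=\max_p\big\{\langle p,q(s,\cdot)\rangle-\lambda\mathrm{KL}(p\|u)\big\},\qquad q=R^\nu+\gamma P^\nu V.\tag{2}$$
The best responses are the policies that attain the maximum at every state (Geist et al., 2019). Since $\Omega_\sigma\ge0=\Omega_u$, we have $\|V\|_\infty,\|q\|_\infty\le H$. The Nash gap is
$$\mathcal E_P(\pi,R)=\max_{i,s,\sigma}\big[V^{i,(\sigma,\pi^{-i})}(s)-V^{i,\pi}(s)\big].$$
The profiles with gap zero form the set $\mathrm{Eq}(P,R)$. They are QREs if $\lambda>0$ and Nash equilibria if $\lambda=0$.

**Multi-agent Inverse Reinforcement Learning.** The feasible set of a kernel $P$ and an expert $\pi$ is
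$$\mathcal R=\{R:\|R\|_\infty\le1,\ \pi\in\mathrm{Eq}(P,R)\}.$$
It contains the true reward, so it is nonempty. For $\lambda>0$, equation (2) shows that $\mu=\pi^i$ is a best response to $\nu=\pi^{-i}$ if and only if some $V$ satisfies
$$R^\nu(s,a)=\lambda\log\big(A_i\,\mu(a\mid s)\big)+V(s)-\gamma P^\nu V(s,a)\quad\text{for all }s,a.\tag{3}$$
In that case $V$ is the optimal value (Cao et al., 2021; Freihaut and Ramponi, 2025).

The learner has a generative model. An *expert query* at $s$ returns $\mathbf a\sim\pi_s$, and a *transition query* at $(s,\mathbf a)$ returns $s'\sim P(\cdot\mid s,\mathbf a)$. Queries may be adaptive, and we count their worst-case number. The output is a recovered problem $(\hat P,\hat\pi)$ with feasible set $\hat{\mathcal R}$.

## 3 Optimal sample complexity of the feasible reward set

This section answers (Q1). We state the criterion, bound the effect of estimation errors, and derive matching upper and lower bounds.

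### 3.1 Upper bound

Freihaut and Ramponi treat the QRE of a recovered game as unique. The equilibrium attached to each $\hat R\in\hat{\mathcal R}$ is then $\hat\pi$, and their regularized criterion takes the following form, with $\inf\emptyset=+\infty$.

**Definition 3.1 (Optimality Criterion).** An algorithm is $(\varepsilon,\delta)$-correct if, on every problem, with probability at least $1-\delta$,
$$\sup_{R\in\mathcal R}\inf_{\hat R\in\hat{\mathcal R}}\mathcal E_P(\hat\pi,R)\le\varepsilon\qquad\text{and}\qquad\sup_{\hat R\in\hat{\mathcal R}}\inf_{R\in\mathcal R}\mathcal E_P(\hat\pi,R)\le\varepsilon.$$

Equivalently, $\hat{\mathcal R}\ne\emptyset$ and $\sup_{R\in\mathcal R}\mathcal E_P(\hat\pi,R)\le\varepsilon$.

General-sum games can in fact have several QREs (McKelvey and Palfrey, 1995), and none of our proofs assumes uniqueness. Section 4 treats the variant that ranges over all of them. It also shows that uniform sampling cannot achieve (1) for that variant, so Definition 3.1 is the right basis for comparison.

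**Error propagation.** Define
$$\omega=\sqrt{\varepsilon(\varepsilon+\lambda)},\qquad\Psi(\eta)=\min\{2\eta,\,16\eta^2/\lambda\},$$
with $\Psi(\eta)=2\eta$ if $\lambda=0$. Considering $\lambda\le\varepsilon$ and $\lambda>\varepsilon$ separately gives
$$\Psi(\omega/8)\le\varepsilon/2.\tag{4}$$

**Theorem 3.2 (Error propagation).** *Let each $\hat\pi^i_s$ be absolutely continuous with respect to $\pi^i_s$, and set*
$$\kappa=\max_sh^2(\hat\pi_s,\pi_s),\qquad G=\max_{i,s}\lambda\mathrm{KL}(\hat\pi^i_s\|\pi^i_s),$$
$$\kappa_P=\max_{i,s,a}h^2\big(P^{\hat\pi^{-i}}(\cdot\mid s,a),P^{\pi^{-i}}(\cdot\mid s,a)\big).$$
*Then*
$$\sup_{R\in\mathcal R}\mathcal E_P(\hat\pi,R)\le\Psi(\eta)+2HG,\qquad\eta=4H\sqrt\kappa+18\sqrt{H^3\kappa_P}+36H^2\kappa_P.$$

The proof, in Appendix C, never solves (3) for a single reward entry, and so never divides by an action probability. The quadratic branch of $\Psi$ carries no additional factor of $H$, because we use the curvature of the entropy on whole trajectories.

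**Recovering feasible rewards.** The sharpest bound holds under moderate regularization,
$$\lambda\log(C_0A_\Sigma H^2/\varepsilon)\le1,\tag{5}$$
where $C_0\ge27$ is a sufficiently large universal constant.

**Theorem 3.3 (Sample complexity).** *Let $0<\varepsilon\le H$ and $\delta\in(0,1)$. There is an $(\varepsilon,\delta)$-correct algorithm that makes no transition queries and has the following number of expert queries.*

*(a) For every $\lambda\ge0$,*
$$\tilde O\left(\frac{SA_\Sigma H^3}{\varepsilon(\varepsilon+\lambda)}+\frac{\lambda SA_\Sigma H}{\varepsilon}\right).$$

*(b) Under (5),*
$$\tilde O\left(\frac{SH^2\big(A_\Sigma+H\min\{S,A_\Sigma\}\big)}{\varepsilon(\varepsilon+\lambda)}\right).$$

The second term in (a) matters only when $\lambda>H$. If $\varepsilon\lambda<16H^2$, it is at most $16SA_\Sigma H^3/\varepsilon^2$. Otherwise the uniform profile is correct without any samples, by Lemma C.2 with $R'=0$. Thus $\tilde O(SA_\Sigma H^3/\varepsilon^2)$ queries suffice for every $\lambda$.

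The estimator in (b) is the product of the slightly smoothed empirical marginals. Part (a) uses a projection to keep $\hat{\mathcal R}$ nonempty, and we make no claim about its running time.

### 3.2 Lower bound

**Theorem 3.4 (Hardness).** *There is a universal $c>0$ with the following property. Let $S\ge6$, $\gamma\ge1/2$, $\delta\le1/8$ and $0<\varepsilon\le cH$, and assume (5). For all $n$ and $A_1,\dots,A_n$, every $(\varepsilon,\delta)$-correct algorithm needs at least*
$$c\,\frac{SH^2\big(A_\Sigma+H\min\{S,A_\Sigma\}\big)}{\varepsilon(\varepsilon+\lambda)}$$
*queries, even if it knows $P$.*

In the construction (Appendix D), one player is indifferent between a safe payoff and a lottery run by the opponents. If the learner misestimates the lottery, some feasible reward makes one of the two options strictly better. The term in $H^3$ comes from rare actions that lead to distinct absorbing states. Only about $\min\{S,A_\Sigma\}$ such outcomes fit in the game, which explains the minimum.

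## 4 Recovering the rewards themselves?

We turn to (Q2). Proofs are in Appendix E.

**Recovery in the Hausdorff distance.** Equation (3) contains the logarithm of each expert probability, so $\Delta_{\min}$ now matters. Moreover, $\mathcal R$ is an affine space intersected with a cube. If the space only touches the cube, a small perturbation can make the intersection empty. We exclude this case.

**Assumption 4.1.** We have $\lambda>0$, every expert probability is at least $\Delta_{\min}$, and some $R_0\in\mathcal R$ has $\|R_0\|_\infty\le1/2$.

The last condition holds whenever the prescribed reward bound is at least twice the true one. It also holds if $\lambda\log(1/\Delta_{\min})\le1$, by taking $R_0^i=\frac12+\lambda\log\pi^i(a^i\mid s)$.

**Theorem 4.2.** *Under Assumption 4.1 and for $\xi\in(0,1]$, one can ensure $\mathcal H_\infty(\mathcal R,\hat{\mathcal R})\le\xi$ with probability at least $1-\delta$ using*
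$$\tilde O\left(\frac{H^2S^2A_\Sigma}{\xi^2}+\frac S{\Delta_{\min}}\Big(1+\frac{\lambda^2}{\xi^2}\Big)\right)\tag{6}$$
*queries.*

The product $A_\Pi$ is absent because (3) involves only the $SA_\Sigma$ rows of the induced kernels. The two terms in $\xi^{-2}$ are optimal up to logarithms and a factor of at most $n$.

**Theorem 4.3.** *Let $S\ge4$, $\gamma\ge1/2$, $\delta\le1/8$, $\xi\le1/48$ and $\Delta_{\min}\le1/A_{\max}$. Every algorithm with the guarantee of Theorem 4.2 needs $\Omega(H^2S^2A_{\max}/\xi^2)$ queries. If also $\Delta_{\min}\le1/(3A_{\max})$, $\lambda\log(1/\Delta_{\min})\le1$ and $\xi\le\lambda/6$, it needs $\Omega(S\lambda^2/(\Delta_{\min}\xi^2))$ queries.*

**Multiple equilibria and transfer.** The *all-equilibria criterion* is Definition 3.1 with $\mathcal E_P(\hat\pi,R)$ replaced by $\sup_{\tilde\pi\in\mathrm{Eq}(\hat P,\hat R)}\mathcal E_P(\tilde\pi,R)$. Freihaut and Ramponi state their criterion in this form for Nash experts.

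**Corollary 4.4.** *Let Assumption 4.1 hold and put $\xi=\min\{1,\omega/(16H)\}$. Each of the following can be achieved with probability at least $1-\delta$.*

*(a) With the number of queries in (6), every $R\in\mathcal R$ has a partner $\hat R\in\hat{\mathcal R}$, and every $\hat R$ has a partner $R$, such that $\mathcal E_{P'}(\tilde\pi,R)\le\varepsilon$ for every kernel $P'$ and every $\tilde\pi\in\mathrm{Eq}(P',\hat R)$.*

*(b) With $A_\Pi$ in place of $A_\Sigma$ in (6), the all-equilibria criterion holds.*

Uniform sampling cannot avoid the factor $S^2$ in (b).

**Proposition 4.5.** *Let $n=A_1=A_2=2$, $\gamma=\Delta_{\min}=1/2$, $\lambda=1/3$ and $\varepsilon=10^{-4}/3$. For each $S\ge6$ there is a problem satisfying Assumption 4.1 with the following property. If $\hat P$ is the empirical kernel from $M$ samples per state and joint action, where $1\le M\le(S-2)/4$, then the all-equilibria criterion fails for every $\hat\pi$.*

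## 5 Conclusion and future work

Under the Nash gap criterion and moderate regularization, we determined the sample complexity of MAIRL up to logarithms. It is linear in the number of states and in the total number of actions, and it does not depend on the smallest expert probability. Recovering the rewards themselves costs more, but is still polynomial in the number of players. Three questions remain open.

**Strong regularization.** Theorem 3.4 uses experts with rare actions, which bounded rewards cannot sustain when $\lambda$ is large. The optimal rate outside (5) may be smaller than Theorem 3.3(a).

**All equilibria.** We have not shown that the dependence of Corollary 4.4(b) on $H$, $A_\Pi$ or $\Delta_{\min}$ is optimal.

**Beyond a generative model.** It would be useful to know whether the same rates are attainable from trajectories.

## References

- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
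- A. Barbara, R. Poiani, M. Bernasconi, A. Celli. Optimal rates for feasible payoff set estimation in games. ICML, 2026. arXiv:2602.04397.
- A. Bergerault, C. Kone, G. Ramponi. Learning rewards in strategic games. arXiv:2610.21912, 2026.
- H. Cao, S. Cohen, L. Szpruch. Identifiability in inverse reinforcement learning. NeurIPS, 2021.
- C. Chen, Y. Zhang. Pessimism-free offline learning in general-sum games via KL regularization. arXiv:2605.00264, 2026.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- T. Freihaut, G. Ramponi. On feasible rewards in multi-agent inverse reinforcement learning. NeurIPS, 2025. arXiv:2411.15046.
- T. Freihaut, L. Viano, E. Nevali, V. Cevher, M. Geist, G. Ramponi. Rate optimal learning of equilibria from data. arXiv:2510.09325, 2025.
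- M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.*, 1959.
- J. Liao, Z. Zhu, E. Fang, Z. Yang, V. Tarokh. Decoding rewards in competitive games: Inverse game theory with entropy regularization. ICML, 2025. arXiv:2601.12707.
- R. McKelvey, T. Palfrey. Quantal response equilibria for normal form games. *Games Econ. Behav.*, 1995.
- A. M. Metelli, G. Ramponi, A. Concetti, M. Restelli. Provably efficient learning of transferable rewards. ICML, 2021.
- A. M. Metelli, F. Lazzati, M. Restelli. Towards theoretical understanding of inverse reinforcement learning. ICML, 2023.
- A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
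- J. Tang, G. Swamy, F. Fang, Z. S. Wu. Multi-agent imitation learning: Value is easy, regret is hard. NeurIPS, 2024.
- D. Tiapkin et al. Fast rates for maximum entropy exploration. ICML, 2023.
- Y. Yang, A. Barron. An asymptotic property of model selection criteria. *IEEE Trans. Inf. Theory*, 1998.
- B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, 1997.
- Y. Zhang, C. Chen, N. Jiang. Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738, 2026.
- H. Zhou, S. Li, A. Braverman, W. Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.

## Contents of Appendix

Appendix A fixes notation and Appendix B reviews earlier work. Appendices C and D prove the upper and lower bounds of Section 3. Appendix E proves the results of Section 4, and Appendix F collects technical tools.

## A Notation and Symbols

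| Symbol | Meaning |
|---|---|
| $\mu,\nu$ | expert policies of a fixed player and of the opponents |
| $\hat\mu,\hat\nu$ | the corresponding parts of $\hat\pi$ |
| $N$ | number of expert queries per state |
| $\bar\pi$ | product of the players' empirical marginals |
| $L$ | $\log(2SA_\Sigma/\delta)$ |
| $k_1$ | $(A_\Sigma\log(N+1)+L)/N$ |
| $k_2$ | $(\min\{S,A_\Sigma\}\log(N+1)+L)/N$ |
| $J_\sigma[f]$ | $\mathbb E^\sigma\sum_{t\ge0}\gamma^tf(s_t,a_t)$, as a function of $s_0$ |

## B Related Work

**Theory of IRL.** Metelli et al. (2021) began the study of feasible sets with a generative model. Metelli et al. (2023) proved matching bounds, quadratic in $S$, for one unregularized agent. The first part of Theorem 4.3 is a regularized counterpart of their lower bound.

**MAIRL and inverse game theory.** The problem and the criterion come from Freihaut and Ramponi (2025), the closest work to ours. Liao et al. (2025) estimate feasible sets in linearly parametrized, regularized, two-player zero-sum games. Barbara et al. (2026) find minimax Hausdorff rates for bimatrix games with exact or approximate Nash experts, where there are no dynamics. They repair a payoff matrix by shifting whole rows, as Lemma E.1 does. Bergerault et al. (2026) obtain optimal rates for active reward learning in Stackelberg normal-form games.

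**Multi-agent imitation learning.** Definition 3.1 amounts to imitation with a Nash gap guarantee that is uniform over feasible rewards. Tang et al. (2024) showed that such guarantees are harder to obtain than value matching. For unregularized, finite-horizon, two-player zero-sum games, Freihaut et al. (2025) prove that $\tilde O(H^7S^3A_{\max}^3/\varepsilon^2)$ interactive queries suffice and $\Omega(\varepsilon^{-2})$ are necessary. Their learner has no generative model, so the upper bounds are not directly comparable.

**Fast rates and proof techniques.** Regularization is known to give fast rates in planning (Tiapkin et al., 2023), offline games (Zhang et al., 2026; Chen and Zhang, 2026), and single-agent IRL and imitation (Schlaginhaufen and Kamgarpour, 2026; Zhou et al., 2026). Our contribution is the sharp joint dependence on all parameters in the inverse multi-agent problem. The proofs combine the total variance argument (Azar et al., 2013), a Hellinger change of measure as used in imitation learning by Foster et al. (2024), the moment bound of Khasminskii (1959), and averaging over permutations (Hoeffding, 1963).

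## C Proofs of Section 3

### C.1 Stability of regularized MDPs

Consider a regularized MDP with reward $r$ and kernel $p$, and let $V^\sigma$ be the value of $\sigma$ in it. Let $V$ and $q$ satisfy the first equation in (2), with maximizer $\mu$. Define
$$e=r+\gamma pV-q,\qquad g_\sigma(s)=V(s)-\langle\sigma_s,q(s,\cdot)\rangle+\Omega_\sigma(s)\ge0.$$
If $\sigma_s\ll\mu_s$, then $g_\sigma(s)=\lambda\mathrm{KL}(\sigma_s\|\mu_s)$. For $\lambda=0$, both sides vanish. By definition,
$$\langle\sigma_s,(r+\gamma pV)(s,\cdot)\rangle-\Omega_\sigma(s)-V(s)=\langle\sigma_s,e(s,\cdot)\rangle-g_\sigma(s).\tag{7}$$
Applying $J_\sigma$ and telescoping gives
$$V^\sigma-V=J_\sigma[e]-J_\sigma[g_\sigma].\tag{8}$$

**Lemma C.1.** *Suppose that $\|e\|_\infty\le\eta$ and that $J_\sigma[|e|]\le\eta+J_\sigma[g_\sigma]$ for all policies and initial states. Then, for all $\sigma,\sigma'$,*
$$V^\sigma-V^{\sigma'}\le\Psi(\eta)+2J_{\sigma'}[g_{\sigma'}].$$

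*Proof.* By (8), $V^\sigma-V\le\eta$ and $V-V^{\sigma'}\le\eta+2J_{\sigma'}[g_{\sigma'}]$. This proves the claim when $\eta\ge\lambda/8$, so assume $\eta<\lambda/8$.

Stop the process at an independent time $K$ with $\Pr(K\ge t)=\gamma^t$, and let $\mathbb P^\sigma$ be the law of the stopped trajectory. Put $Z=\sum_{t\le K}e(s_t,a_t)$. Then $\mathbb E^\sigma Z=J_\sigma[e]$, and the chain rule gives $\lambda\mathrm{KL}(\mathbb P^\sigma\|\mathbb P^\mu)=J_\sigma[g_\sigma]$.

Since $g_\mu=0$, we have $J_\mu[|e|]\le\eta$ from every state. Hence, under $\mu$, given survival to time $t$ and the history through $(s_t,a_t)$, the expected sum of $|e|$ from time $t$ onward is at most $2\eta$. Summing over $t_k,t_{k-1},\dots,t_1$ in turn gives
$$\mathbb E^\mu|Z|^k\le k!\;\mathbb E^\mu\sum_{t_1\le\dots\le t_k\le K}\ \prod_{l=1}^k|e(s_{t_l},a_{t_l})|\le k!\,(2\eta)^k.$$
Consequently,
$$\log\mathbb E^\mu\exp(\pm Z/\lambda)\le\pm\frac{J_\mu[e]}\lambda+\sum_{k\ge2}\Big(\frac{2\eta}\lambda\Big)^k\le\pm\frac{J_\mu[e]}\lambda+\frac{8\eta^2}{\lambda^2}.$$
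The Donsker–Varadhan inequality states that $\mathbb E^\sigma f\le\mathrm{KL}(\mathbb P^\sigma\|\mathbb P^\mu)+\log\mathbb E^\mu\exp f$. With $f=\pm Z/\lambda$, it yields
$$|J_\sigma[e]-J_\mu[e]|\le J_\sigma[g_\sigma]+8\eta^2/\lambda.$$
Using this for $\sigma$ and $\sigma'$ in (8) gives $V^\sigma-V^{\sigma'}\le16\eta^2/\lambda+2J_{\sigma'}[g_{\sigma'}]$. ∎

**Lemma C.2.** *If $\tilde\pi\in\mathrm{Eq}(P',R')$ and $\|R-R'\|_\infty\le\xi$, then $\mathcal E_{P'}(\tilde\pi,R)\le\Psi(H\xi)$. The reward $R'$ need not be bounded by one.*

*Proof.* Fix a player. Take $V,q,\mu$ from the equilibrium $\tilde\pi$ under $R'$, and take $r,p$ induced by $R$, $P'$ and $\tilde\pi^{-i}$. Then $|e|\le\xi$, so Lemma C.1 applies with $\eta=H\xi$ and $\sigma'=\mu$. ∎

### C.2 Proof of Theorem 3.2

Fix $R\in\mathcal R$ and a player. Let $V,q$ solve (2) against the expert opponents $\nu$. Take $r=R^{\hat\nu}$ and $p=P^{\hat\nu}$, so that
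$$e=(R^{\hat\nu}-R^\nu)+\gamma(P^{\hat\nu}-P^\nu)V.$$
We verify the hypotheses of Lemma C.1. Since $|R+\gamma PV|\le H$, we have $\|e\|_\infty\le2H\sqrt\kappa\le\eta$. Now fix $\sigma$ and an initial state, and write $X=J_\sigma[|e|]$ and $Y=J_\sigma[g_\sigma]$.

*Change of measure.* The identity $a-b=2\sqrt a(\sqrt a-\sqrt b)-(\sqrt a-\sqrt b)^2$ and Cauchy–Schwarz give, for distributions $p_1,p_2$ at Hellinger distance $h$,
$$|\langle p_1-p_2,f\rangle|\le2h\sqrt{\langle p_1,f^2\rangle}+h^2\|f\|_\infty.$$
Apply this with $f=V-V(s)$, and set $v(s,a)=\sum_{s'}p(s'\mid s,a)(V(s')-V(s))^2$. We get $|e|\le2\sqrt\kappa+2\gamma\sqrt{\kappa_Pv}+2H\kappa_P$. A second use of Cauchy–Schwarz gives
$$X\le2H\sqrt\kappa+2\sqrt{H\kappa_P\,\gamma J_\sigma[v]}+2H^2\kappa_P.\tag{9}$$

*Total variance.* By (8),
$$J_\sigma[\Omega_\sigma]=J_\sigma[r]-V^\sigma\le2H+X+Y.$$
Write $V_t=V(s_t)$. From (7), $|r|\le1$, $(1-\gamma)|V|\le1$ and $g_\sigma\ge0$, we obtain
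$$\gamma\,\mathbb E[V_{t+1}-V_t\mid s_t=s]\le2+\Omega_\sigma(s)+\langle\sigma_s,|e(s,\cdot)|\rangle.$$
Let $W_t=H-V_t\in[0,2H]$. Then
$$(V_{t+1}-V_t)^2=W_{t+1}^2-W_t^2+2W_t(V_{t+1}-V_t),$$
$$\sum_t\gamma^{t+1}(W_{t+1}^2-W_t^2)=(1-\gamma)\sum_t\gamma^tW_t^2-W_0^2\le4H^2.$$
Together these four displays imply
$$\gamma J_\sigma[v]\le4H^2+4H\big(2H+J_\sigma[\Omega_\sigma]+X\big)\le20H^2+8H(X+Y).$$

*Conclusion.* The middle term of (9) is therefore at most
$$9\sqrt{H^3\kappa_P}+\sqrt{32H^2\kappa_P(X+Y)}\le9\sqrt{H^3\kappa_P}+16H^2\kappa_P+\tfrac12(X+Y).$$
Rearranging (9) gives $X\le\eta+Y$. Apply Lemma C.1 with $\sigma'=\hat\mu$, and note that $J_{\hat\mu}[g_{\hat\mu}]\le HG$. ∎

### C.3 Proof of Theorem 3.3

Make $N$ expert queries at each state.

**Lemma C.3 (Good Event).** *With probability at least $1-\delta$, for all $i,s,a$,*
$$\mathrm{KL}(\bar\pi_s\|\pi_s)\le k_1,\qquad\mathrm{KL}\big(P^{\bar\pi^{-i}}(\cdot\mid s,a)\,\big\|\,P^{\pi^{-i}}(\cdot\mid s,a)\big)\le k_2.$$

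*Proof.* The samples at $s$ form an $N\times n$ array with independent entries. As KL is additive over players, Lemma F.1 gives $\mathbb E\exp(N\,\mathrm{KL}(\bar\pi_s\|\pi_s))\le(N+1)^{A_\Sigma}$.

Now fix $i$ and $a$, and consider the following auxiliary experiment. Permute each column independently and uniformly, which preserves the law of the array. For each row, draw a next state using the action $a$ and the opponents' actions in that row.

These $N$ states are i.i.d. with law $P^{\pi^{-i}}(\cdot\mid s,a)$. Given the original array, each row has law $\bar\pi_s$, so the empirical distribution of the states has conditional mean $P^{\bar\pi^{-i}}(\cdot\mid s,a)$. The map $p'\mapsto\exp(N\,\mathrm{KL}(p'\|p))$ is convex. By Jensen's inequality and Lemma F.1, the corresponding exponential moment of the second divergence is at most $(N+1)^S$.

Apply Markov's inequality and a union bound over $S+SA_\Sigma$ events. Data processing also bounds the second divergence by the first, which gives the minimum in $k_2$. ∎

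We work on this event. By Theorem 3.2 and (4), it suffices to ensure
$$\hat{\mathcal R}\ne\emptyset,\qquad\eta\le\omega/8,\qquad2HG\le\varepsilon/2.\tag{10}$$
Below, $c$ is a sufficiently small universal constant, and $C_0\ge c^{-1/2}$.

**Part (b).** Return any $\hat P$ and $\hat\pi^i_s=(1-\tau)\bar\pi^i_s+\tau u$. Take $\tau=c\varepsilon^2/(nH^3)$ if $\lambda>0$, and $\tau=0$ if $\lambda=0$. Absolute continuity holds in both cases.

If $\lambda=0$, the zero reward lies in $\hat{\mathcal R}$ and $G=0$. If $\lambda>0$, the reward $\hat R^i=1+\lambda\log\hat\pi^i(a^i\mid s)$ satisfies (3) for $(\hat P,\hat\pi)$ with a constant $V$. It takes values in $[-1,1]$ by (5), because $A_i/\tau\le(C_0A_\Sigma H^2/\varepsilon)^2$.

For $\lambda>0$, equation (3) also gives
$$-\lambda\log\big(A_i\,\mu(a\mid s)\big)=V(s)-q(s,a)\le2H.\tag{11}$$
Hence $\lambda\mathrm{KL}(u\|\mu_s)\le2H$, and convexity gives $G\le\lambda k_1+2H\tau$. Since $h^2(\hat\pi_s,\bar\pi_s)\le2n\tau$, the triangle and data processing inequalities give
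$$\kappa\le2k_1+4n\tau,\qquad\kappa_P\le2k_2+4n\tau.$$

Choose $N$ so that $k_1\le c\omega^2/H^2$ and $k_2\le c\omega^2/H^3$. Condition (5) implies $\lambda\le1$, so $\omega^2\le2\varepsilon H\le2H^2$. It follows that
$$\eta\le(22\sqrt{6c}+432c)\,\omega,\qquad2HG\le6c\,\varepsilon.$$
Thus (10) holds, and $SN$ has the stated order.

**Part (a).** Part (b) covers $\lambda=0$, so let $\lambda>0$. Return any $(\hat P,\hat\pi)$ that has a nonempty feasible set and satisfies $\max_sh^2(\hat\pi_s,\bar\pi_s)\le k_1$. On the good event the true problem qualifies, so such a pair exists. Then $\kappa_P\le\kappa\le4k_1$. By (11) and Lemma F.2,
$$G\le4k_1\big(\lambda(2+\log A_{\max})+2H\big).$$
Since $\omega\ge\varepsilon$, condition (10) holds once
$$k_1\le c\min\left\{\frac{\omega^2}{H^3},\ \frac\varepsilon{H^2},\ \frac\varepsilon{\lambda H\log A_{\max}}\right\}.$$
Finally, $H^2/\varepsilon\le2H^3/\omega^2+\lambda H/\varepsilon$, as one checks separately for $\lambda\le H$ and $\lambda>H$. This gives the stated order of $SN$. ∎

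## D Hardness result

We prove Theorem 3.4 with two families of games, one for each term. Let player 1 have the fewest actions, so that $d_0=\sum_{i\ge2}(A_i-1)\ge A_\Sigma/4$. Set $m=\lfloor S/6\rfloor$ and $\alpha=1728\,\omega/H$. Since $\omega^2\le2\varepsilon H$, we have $\alpha\le1/2$ when $c$ is small.

| Family | $d$ | $\beta$ | $\iota$ |
|---|---|---|---|
| I | $d_0$ | $1$ | $0$ |
| II | $\min\{d_0,\lfloor S/2\rfloor\}$ | $(1-\gamma)/\gamma$ | $1$ |

**Dynamics.** Mark $d$ actions of players $2,\dots,n$, leaving each player at least one unmarked action. Let $E_k$ be the event that marked action $k$ is played and no other marked action is.

For each $j\le m$ there are states $x_j,y_j,o_j$. At $x_j$, a fraction $\rho=\lfloor A_1/2\rfloor/A_1\in[1/3,1/2]$ of player 1's actions lead to $y_j$, and the others lead to $o_j$. In Family II there are also states $z_1,\dots,z_d$, and the event $E_k$ at $y_j$ leads to $z_k$. Every other transition, including those at unused states, is a self-loop.

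**Experts.** Let $\theta\in\{\pm1\}^{m\times d}$. At $y_j$, give marked action $k$ the weight
$$w_k=\frac{\beta(1+\alpha\theta_{jk})}{12d}.$$
The unmarked actions of each opponent share weight one equally, and each opponent plays in proportion to the weights. All other expert distributions are uniform. If $W_i$ is player $i$'s total marked weight, then $E_k$ has probability $w_k/\prod_{i\ge2}(1+W_i)$.

We have $\|w\|_1\le\beta/8$ and $1/H\le\beta\le1$, so every expert probability is at least $1/(27HA_\Sigma)$. By (5), the rewards $R^i=\lambda\log\pi^i(a^i\mid s)$ for $i\ge2$ lie in $[-1,0]$. They make the opponents' expert policies best responses.

**Feasible rewards of player 1.** Let $r\in[-1,1]^d$. In Family I, pay $r_k$ at each $y_j$ on the event $E_k$. In Family II, pay $r_k$ at $z_k$. Against any opponents' profile $\nu'$, the Bellman equation shows that player 1's optimal value at $y_j$ is $H\langle\phi,r\rangle$, where
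$$\phi(k)=\frac{\nu'_{y_j}(E_k)}{\beta+\iota\sum_l\nu'_{y_j}(E_l)},\qquad\|\phi\|_1\le1.$$
Write $\phi_j$ and $\hat\phi_j$ for this vector under the expert and under the learner's output. Pay $\langle\phi_j,r\rangle$ at $o_j$, and zero wherever no reward has been specified. Against the experts, player 1 is then indifferent among all actions at every state. So this reward is feasible for every $r$.

**A correct learner estimates $\phi_j$.** Suppose $\sup_{R\in\mathcal R}\mathcal E_P(\hat\pi,R)\le\varepsilon$, and fix $j$. Let $r=\operatorname{sign}(\hat\phi_j-\phi_j)$ and $v=\gamma H\|\hat\phi_j-\phi_j\|_1$. Let $t$ be the probability that $\hat\pi^1$ moves from $x_j$ to $y_j$.

Under the rewards built from $\pm r$, measure values at $x_j$ relative to $\gamma$ times the optimal value of $o_j$. The policy $\hat\pi^1$ earns at most $\pm tv$.

Let $b=\varepsilon/(3\omega)\le1/3$. Consider the deviation that moves to $y_j$ with probability $\rho\pm b$, uniformly within each group of actions, and is uniform at all other states. Since $\mathrm{KL}\le\chi^2$, its regularization cost is at most $\lambda b^2/(\rho(1-\rho))\le4.5\lambda b^2$. It therefore earns at least $\pm\rho v+bv-4.5\lambda b^2$.

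Averaging the two gaps gives $bv-4.5\lambda b^2\le\varepsilon$. As $\lambda\varepsilon\le\omega^2$, this implies $v\le4.5\,\omega$, and hence
$$\|\hat\phi_j-\phi_j\|_1\le9\omega/H.\tag{12}$$

**Separation.** We have $\phi_j=w/D(w)$, where $D(w)=\beta\prod_{i\ge2}(1+W_i)+\iota\|w\|_1$. On the convex set $\{w\ge0:\|w\|_1\le\beta/8\}$, the function $D$ takes values in $[\beta,1.3\beta]$ and its partial derivatives lie in $[0,2.2]$. If $w$ and $w'$ come from sign vectors that differ in a fraction $f$ of their coordinates, then
$$\Big\|\frac w{D(w)}-\frac{w'}{D(w')}\Big\|_1\ge\frac{\|w-w'\|_1}{D(w)}\Big(1-\frac{2.2}8\Big)\ge\frac{\|w-w'\|_1}{2\beta}=\frac{\alpha f}{12}.$$
Decode $\theta_j$ as the sign vector whose $\phi$ is nearest to $\hat\phi_j$. Under (12), the fraction of wrong signs is at most $216\,\omega/(\alpha H)=1/8$. The expected fraction is thus at most $1/8+\delta\le1/4$.

**Information.** The kernel does not depend on $\theta$. Flipping $\theta_{jk}$ affects only expert queries at $y_j$, and only one player's action there. By Lemma F.4, the divergence per query is at most
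$$\frac{\alpha\beta}{6d}\log\frac{1+\alpha}{1-\alpha}\le\frac{\alpha^2\beta}{2d}.$$
Lemma F.3 shows that $md/(\alpha^2\beta)$ queries are needed. This is $\Omega(SH^2A_\Sigma/\omega^2)$ in Family I. In Family II, $1/\beta\ge H/2$, so it is $\Omega(SH^3\min\{S,A_\Sigma\}/\omega^2)$. The larger bound is at least half their sum. ∎

## E Proofs of Section 4

**Lemma E.1.** *Let Assumption 4.1 hold. Suppose that, for all $i,s,a$,*
$$\lambda\Big|\log\frac{\hat\mu(a\mid s)}{\mu(a\mid s)}\Big|+\|\hat\nu_s-\nu_s\|_1+H\big\|\hat P^{\hat\nu}(\cdot\mid s,a)-P^\nu(\cdot\mid s,a)\big\|_1\le\zeta\le\tfrac12.$$
*Then every element of $\mathcal R$ or $\hat{\mathcal R}$ is within $4\zeta$ of an element of the other set.*

*Proof.* Let $R\in\mathcal R$ and fix a player, with value $V$. To each entry $R^i(s,a,a^{-i})$ add
$$\lambda\log\frac{\hat\mu(a\mid s)}{\mu(a\mid s)}+(R^\nu-R^{\hat\nu})(s,a)+\gamma(P^\nu-\hat P^{\hat\nu})V(s,a).$$
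This shift does not depend on $a^{-i}$ and has size at most $\zeta$. The shifted reward solves (3) for $(\hat P,\hat\pi)$ with the same $V$. The same construction works with the two problems exchanged.

It remains to stay inside the cube. The solutions of (3) form an affine space, so we can use the standard device of mixing with an interior point. Let $t=2\zeta$.

Given $R\in\mathcal R$, the reward $(1-t)R+tR_0$ is feasible and has norm at most $1-\zeta$. Its shift lies in $\hat{\mathcal R}$, within $\frac32t+\zeta=4\zeta$ of $R$.

Given $\hat R\in\hat{\mathcal R}$, let $R'$ be its shift. Then $(1-t)R'+tR_0$ has norm at most $1-t+\zeta+t/2=1$. It lies in $\mathcal R$, within $4\zeta$ of $\hat R$. ∎

**Proof of Theorem 4.2.** Make $N$ expert queries per state and set $\hat\pi=\bar\pi$. Let $b_\pi=\sqrt{3L/(N\Delta_{\min})}$, and take $N$ large enough that $b_\pi\le1/2$. By the multiplicative Chernoff bound, with probability at least $1-\delta$ all ratios satisfy $|\hat\mu/\mu-1|\le b_\pi$. Then $|\log(\hat\mu/\mu)|\le2b_\pi$.

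For each $(i,s,a)$, repeat the following $M$ times: draw $a^{-i}\sim\hat\pi^{-i}_s$ and query the transition at $(s,a,a^{-i})$. Let $\bar P_i(\cdot\mid s,a)$ be the empirical law of the answers. By Lemma F.1, Markov's inequality and Pinsker's inequality, with probability at least $1-\delta$ every row satisfies
$$\|\bar P_i(\cdot\mid s,a)-P^{\hat\pi^{-i}}(\cdot\mid s,a)\|_1\le b_P:=\sqrt{2(S\log(M+1)+L)/M}.$$

Choose a kernel $\hat P$ that minimizes the largest row distance $\|\hat P^{\hat\pi^{-i}}-\bar P_i\|_1$. This is a linear program. Since $P$ is a candidate, all rows satisfy $\|\hat P^{\hat\pi^{-i}}-P^{\hat\pi^{-i}}\|_1\le2b_P$. On the event of Lemma C.3, the left side in Lemma E.1 is therefore at most
$$2\lambda b_\pi+(1+H)\sqrt{2k_1}+2Hb_P.$$
This is at most $\xi/4$ for
$$M=\tilde O\Big(\frac{H^2S}{\xi^2}\Big),\qquad N=\tilde O\Big(\frac{H^2A_\Sigma}{\xi^2}+\frac{1+\lambda^2/\xi^2}{\Delta_{\min}}\Big).$$
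The total number of queries is $SN+SA_\Sigma M$. Replacing $\delta$ by $\delta/3$ finishes the proof. ∎

**Proof of Corollary 4.4.** Part (a) follows from the partners given by Lemma E.1, together with Lemma C.2 and (4).

For (b), let $\hat P$ instead be the empirical kernel from $\tilde O(H^2S/\xi^2)$ queries per state and joint action. With high probability all its rows have $\ell_1$ error at most $\xi/(16H)$, so the previous proof again gives partners at distance at most $\xi$.

Let $\tilde\pi\in\mathrm{Eq}(\hat P,\hat R)$ have values $\tilde V^i$, and put $R'^i=\hat R^i+\gamma(\hat P-P)\tilde V^i$. The Q-functions are unchanged when $(\hat P,\hat R)$ is replaced by $(P,R')$, so $\tilde\pi\in\mathrm{Eq}(P,R')$. If $R$ and $\hat R$ are partners, then $\|R-R'\|_\infty\le2\xi$. Hence $\mathcal E_P(\tilde\pi,R)\le\Psi(2H\xi)\le\varepsilon$. ∎

**Proof of Theorem 4.3.** Let player 1 have $A_{\max}$ actions, one of which is called $a_0$. In both constructions, decode $\theta$ as any parameter whose feasible set is within $\xi$ of $\hat{\mathcal R}$. On success, the decoded and true feasible sets are within $2\xi$.

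*Transitions.* Let all experts be uniform, so that Assumption 4.1 holds with $R_0=0$. Take $\lfloor S/2\rfloor$ states $x_j$ and make all other states absorbing. Among the latter, choose $z_k^\pm$ for $k\le d=\lfloor S/4\rfloor$. Put $\alpha=48\xi/H\le1/H$.

At $x_j$, action $a_0$ leads to the uniform law $p_0$ on the states $z_k^\pm$. Each $a\ne a_0$ leads to the law $p_{ja}(z_k^\pm)=(1\pm\alpha\theta_{jak})/(2d)$. By (3), a reward of player 1 bounded by one is feasible exactly when $R^\nu(z,\cdot)$ is a constant $r(z)$ at each absorbing state and
$$R^\nu(x_j,a)-R^\nu(x_j,a_0)=-\gamma H\langle p_{ja}-p_0,r\rangle.\tag{13}$$

Suppose $\theta$ and $\theta'$ differ in a fraction $f$ of block $(j,a)$. Take $r(z_k^\pm)=\pm\theta_{jak}$, and let the reward be zero at unused states. At every state $x_{j'}$, give $a_0$ reward zero and define the other rewards by (13). This reward is bounded by one and feasible for $\theta$.

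If a reward feasible for $\theta'$ lies at distance $t$ from it, subtracting the two instances of (13) gives
$$2\gamma H\alpha f=\gamma H\langle p_{ja}-p'_{ja},r\rangle\le2t+\gamma H\alpha t\le3t.$$
The feasible sets are thus at distance at least $16\xi f$, and on success the decoder has $f\le1/8$ in every block. Flipping one sign gives a divergence of at most $3\alpha^2/d$ per query to its block. Lemma F.3, with $\lfloor S/2\rfloor(A_{\max}-1)$ blocks, proves the first bound.

*Rare actions.* Make all states absorbing and all opponents uniform, and put $\alpha=3\xi/\lambda\le1/2$. At state $s$, give one action $a_1\ne a_0$ the weight $w=3\Delta_{\min}(1+\alpha\theta_s)$. The other actions share weight one equally. All probabilities are at least $\Delta_{\min}$, so Assumption 4.1 holds.

By (3), every feasible reward has $R^\nu(s,a_1)-R^\nu(s,a_0)=\lambda\log((A_{\max}-1)w)$. Distinct parameters therefore have feasible sets at distance at least $\frac\lambda2\log\frac{1+\alpha}{1-\alpha}\ge3\xi$, and on success the decoder is exact. Lemma F.4 bounds the divergence per query by $18\Delta_{\min}\alpha^2$. Lemma F.3, with $S$ blocks, proves the second bound. ∎

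**Proof of Proposition 4.5.** Rescale by three, so that rewards lie in $[-3,3]$, $\lambda=1$ and $\varepsilon=10^{-4}$. The actions are $\pm1$, and we describe a mixed action by its mean.

The states are $x,o,z_1,\dots,z_{S-2}$, and all except $x$ are absorbing. At $x$, player 1's action $+1$ leads to a uniformly random $z_k$, and $-1$ leads to $o$. The experts are uniform, so $0\in\mathcal R$. Let $U$ be the set of states $z_k$ never observed as successors of $x$. At most $2M$ are observed, so $U$ contains at least half of the $z_k$.

By (8) with $e=0$ and Pinsker's inequality, a profile with gap at most $1.1\varepsilon$ has the following property:

$(\ast)$ At each state, each player's mean action is within $0.015$ of that of the best response.

Suppose the criterion holds. Its first condition at $R=0$ shows that the means $m^i_s$ of $\hat\pi$ satisfy $|m^i_s|\le0.015$. Define
$$\hat R^i(s,\mathbf a)=\log\big(2\hat\pi^i(a^i\mid s)\big)+2a^i(a^{-i}-m_s^{-i})\,\mathbf 1\{s\in U\}.$$
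This reward is bounded by three and satisfies (3) for $(\hat P,\hat\pi)$ with $V=0$, so $\hat R\in\hat{\mathcal R}$. At $z\in U$, its equilibrium means solve
$$t^i=\tanh\big(\operatorname{artanh}m_z^i+2(t^{-i}-m_z^{-i})\big),\qquad i=1,2.$$
One solution is $m_z$. The map preserves $[0.9,1]^2$ and $[-1,-0.9]^2$, so Brouwer's theorem gives solutions $t_+$ and $t_-$ in these squares. Under $\hat P$, no state of $U$ is reachable from another state. Any choice among the three solutions on $U$, combined with $\hat\pi$ elsewhere, is therefore an equilibrium of $(\hat P,\hat R)$.

The second condition provides one $R\in\mathcal R$ under which all these profiles have gap at most $1.1\varepsilon$. At $z\in U$, player 1's expected reward under $R$ for action $a$ against mean $t$ is $\ell(t)+a\psi(t)$, with $\ell$ and $\psi$ affine. The best response has mean $\tanh\psi(t)$ and value $2(\ell(t)+\log\cosh\psi(t))$.

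By $(\ast)$, $|\psi|\ge1$ at player 2's means in $t_\pm$, and $|\psi|\le0.031$ at player 2's mean in $m_z$. The latter mean lies between the former two, so $\ell$ is at least as large at one of them. Switching from $m_z$ to that solution raises player 1's optimal value at $z$ by at least $2(\log\cosh1-\log\cosh0.031)>0.8$.

Make this switch at every $z\in U$. In the true game, the difference $q(x,+1)-q(x,-1)$ rises by at least $\gamma\cdot\frac12\cdot0.8=0.2$. But play at $x$ is unchanged, so $(\ast)$ bounds the absolute value of this difference by $2\operatorname{artanh}(0.03)<0.061$ both before and after the switch. This is a contradiction. ∎

## F Technical Results

**Lemma F.1.** *If $\bar p$ is the empirical law of $N$ i.i.d. samples from a distribution $p$ on $k$ points, then $\mathbb E\exp(N\,\mathrm{KL}(\bar p\|p))\le(N+1)^k$.*

*Proof.* There are at most $(N+1)^k$ possible empirical laws, and each law $p'$ occurs with probability at most $\exp(-N\,\mathrm{KL}(p'\|p))$ (Cover and Thomas, 2006, Section 11.1). ∎

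**Lemma F.2 (Yang and Barron, 1998).** *If distributions $p,p'$ satisfy $p\le Bp'$ pointwise, then $\mathrm{KL}(p\|p')\le(2+\log B)\,h^2(p,p')$.*

The next lemma is Assouad's method (see Yu, 1997) for adaptive queries.

**Lemma F.3.** *Let $\theta$ be uniform on $\{\pm1\}^{m\times d}$, and let each query belong to at most one of $m$ blocks. Suppose that flipping $\theta_{jk}$ changes only the answer laws in block $j$, each by at most $\chi$ in KL divergence. If an algorithm makes at most $T$ queries and gets an expected fraction of at most $1/4$ of the signs wrong, then $T\ge m/(2\chi)$.*

*Proof.* Let $T_j$ count the queries to block $j$, and let $\theta'$ be $\theta$ with entry $(j,k)$ flipped. By the chain rule, the transcript laws satisfy $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\chi\,\mathbb E_\theta T_j$. By Pinsker's inequality, the two error probabilities for this entry sum to at least $1-\sqrt{\chi\,\mathbb E_\theta T_j/2}$. Averaging over $\theta,j,k$ and using Jensen's inequality gives $\frac12\ge1-\sqrt{\chi T/(2m)}$. ∎

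**Lemma F.4.** *Let $p,p'$ be proportional to weight vectors that agree except at one point $k$, where the weights are $w,w'>0$. If the other weights sum to at least one, then $\mathrm{KL}(p\|p')\le|w-w'|\,|\log(w/w')|$.*

*Proof.* Direct calculation gives $\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)=(p(k)-p'(k))\log(w/w')$. The map $w\mapsto w/(B+w)$ is $1$-Lipschitz on $[0,\infty)$ for $B\ge1$, so $|p(k)-p'(k)|\le|w-w'|$. ∎
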